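# Sampling Error Is as Bad as Worst-Case Error for Finding Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Liu, Ge and Jordan (2018) showed that an $\epsilon$-approximate local minimum of a smooth function $F$ on $\mathbb R^d$ can be found with polynomially many queries to any $f$ satisfying $\|f-F\|_\infty\le O(\epsilon^{1.5}/d)$. When $f$ is the empirical risk of a bounded loss, uniform convergence turns this into a sample bound of $\tilde O(d^3/\epsilon^3)$. Their matching lower bound uses an adversarial $f$, so it leaves open whether averages of i.i.d. losses are easier. We show that they are not. Any algorithm making $Q$ queries to the empirical risk and its derivatives needs $\Omega(d^3/(\epsilon^3\log^2Q))$ samples, provided $\epsilon$ is below a fixed inverse polynomial in $d$. With unlimited queries, $\tilde O(d/\epsilon^3)$ samples suffice. For Lipschitz losses, the same construction gives the tight bound $\tilde\Theta(d^2/\epsilon^2)$. The proof builds a fingerprinting code into a smooth landscape. The code leads every query-efficient algorithm to a saddle point whose negative curvature has been erased by sampling error.

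## 1 Introduction

A learning algorithm aims to optimize a population risk $F(x)=\mathbb E_{z\sim\mathcal D}L(x;z)$, but it works with the empirical risk $f(x)=\frac1n\sum_{i=1}^nL(x;z_i)$. For nonconvex losses, $f$ may have local minima where $F$ has none. Jin et al. (2018) studied how to avoid them using only the bound $\|f-F\|_\infty\le\nu$. They proved that polynomially many queries can tolerate $\nu=\tilde\Theta(\epsilon^{1.5}/d)$, while unlimited queries can tolerate $\nu=\Theta(\epsilon^{1.5})$. Since $\nu=\tilde O(\sqrt{d/n})$ for bounded, polynomially Lipschitz losses, the corresponding sample sizes are $\tilde O(d^3/\epsilon^3)$ and $\tilde O(d/\epsilon^3)$.

There are good reasons to suspect that $d^3$ can be improved. The hard perturbation of Jin et al. is designed to cancel a hidden direction of negative curvature, whereas sampling error is random and has mean zero. Moreover, at a fixed point the sampling error has order $1/\sqrt n$. It reaches $\sqrt{d/n}$ only at rare locations that depend on the sample, and an algorithm that injects its own noise might hope never to visit them.

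This leaves two questions. **(1) Can an efficient algorithm use fewer samples by exploiting the fact that $f$ is an i.i.d. average? (2) Does the gap between polynomial and unlimited queries exist for actual empirical risks?**

In the oracle model of Jin et al., and for $\epsilon$ below an inverse polynomial in $d$, we show that the answers are no and yes.

| Losses | Queries | Samples sufficient (from Jin et al.) | Samples necessary (this paper) |
|---|---|---|---|
| bounded | polynomial | $\tilde O(d^3/\epsilon^3)$ | $\tilde\Omega(d^3/\epsilon^3)$ |
| bounded and Lipschitz | polynomial | $\tilde O(d^2/\epsilon^2)$ | $\tilde\Omega(d^2/\epsilon^2)$ |
| bounded | unlimited | $\tilde O(d/\epsilon^3)$ | – |

The reason is that the rare locations cannot be avoided. We construct a landscape in which descending forces the algorithm to disclose $\Theta(d)$ bits about the sample. The landscape uses these bits to route the algorithm to a place where the sampling error has the size, sign and shape of the worst-case perturbation. We also show that some polynomial restriction on $\epsilon$ is necessary.

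### 1.1 Related Work

Zhang et al. (2017) analyzed Langevin dynamics under a uniform error in function values, and Jin et al. (2018) determined the optimal tolerance. Gong et al. (2022) extended the lower bound to quantum algorithms and proved that the tolerance $\epsilon/\sqrt d$ for gradient errors is optimal up to logarithms. These lower bounds all use adversarial perturbations. We borrow from Jin et al. the idea of hiding curvature in an equatorial band, and the periodic extension to $\mathbb R^d$.

For sampling error, Mei et al. (2018) proved uniform convergence of gradients and Hessians of smooth losses. Wang et al. (2026) showed that sampling creates spurious local minima near population saddles in robust phase retrieval. Their result concerns the existence of such minima rather than the cost of avoiding them.

The closest lower bound for general full-batch methods is that of Amir et al. (2021). In stochastic convex optimization, such methods need $\Omega(\epsilon^{-4})$ queries to obtain a dimension-free sample complexity. The dimension of their instance grows with the query budget, whereas ours allows budgets exponential in $d$. Schliserman et al. (2024) make gradient descent overfit by storing the sample in its iterate. Our construction must work against every algorithm.

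Aggregating the signs of empirical means is a standard attack in adaptive data analysis (Dwork et al., 2015). Hardt and Ullman (2014) and Steinke and Ullman (2015) used fingerprinting codes (Boneh and Shaw, 1998; Tardos, 2008) to defeat general mechanisms. In that setting the adversary interacts with the mechanism. Here it is a fixed function, and the algorithm can backtrack or jump anywhere. To handle this we also use hidden descending paths (Aldous, 1983), random directions revealed one at a time (Carmon et al., 2020), and random names that make a graph look like a tree (Childs et al., 2003).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced norms on matrices and tensors, and $\|\cdot\|_\infty$ for the supremum of this norm over $\mathbb R^d$. For a function $q$ of the data, $\hat q=\frac1n\sum_iq(z_i)$. The symbols $C$, $O$ and $\Omega$ involve only absolute constants. A tilde also hides polylogarithmic factors in the problem parameters.

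**Definition 1.** A point $x$ is an **$\epsilon$-second-order stationary point** ($\epsilon$-SOSP) of a function $F$ with $\rho$-Lipschitz Hessian if $\|\nabla F(x)\|\le\epsilon$ and $\nabla^2F(x)\succeq-\sqrt{\rho\epsilon}\,I$.

**Definition 2.** A **full-batch algorithm with $Q$ queries** chooses $Q$ points adaptively, possibly at random. At each point it receives the value of $f$ and all derivatives of $f$ that exist there. Its output is the last point. Its computation is unrestricted.

## 3 Main Results

We keep the assumptions of Jin et al. on $F$ and replace their closeness assumption by a sampling model.

**Assumption A.**

1. $|F|\le B$, the gradient of $F$ is $\ell$-Lipschitz, and its Hessian is $\rho$-Lipschitz.
2. Every $L(\cdot;z)$ is $C^2$, and $\|\nabla^j(L(\cdot;z)-F)\|_\infty\le M_j$ for $j=0,1,2$.

**Problem 1.** Under Assumption A, find an $\epsilon$-SOSP of $F$ with a full-batch algorithm, where $f$ is built from $n$ i.i.d. samples.

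### 3.1 Lower bound for sampling error

**Theorem 3 (Lower bound).** *There are absolute constants $c,d_0>0$ with the following property. Suppose that $d\ge d_0$, $d\le Q\le e^{cd}$,*

$$\epsilon\le d^{-40}\min\{\ell^2/\rho,\ (B^2\rho)^{1/3}\},\tag{1}$$

*and*

$$d\le n\le c\,\min\left\{\frac{\rho M_0^2\,d^3}{\epsilon^3\log^2Q},\ \frac{M_1^2\,d^2}{\epsilon^2\log Q},\ \frac{M_2^2\,d}{\rho\epsilon}\right\}.\tag{2}$$

*Then there are a data distribution and a random loss, always satisfying Assumption A, on which every full-batch algorithm with $Q$ queries outputs an $\epsilon$-SOSP of $F$ with probability at most $1/Q$.*

The probability is over the loss, the sample and the algorithm. In units where $\epsilon=\rho=1$, condition (1) asks that $B$ and $\ell$ be sufficiently large polynomials in $d$. We have not optimized the exponent. The theorem concerns access to $f$, as in Jin et al., and makes no claim about algorithms that query individual losses.

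### 3.2 Matching upper bounds

Uniform convergence converts the guarantees of Jin et al. into the following statement (Appendix E).

**Theorem 4 (Consequence of Jin et al., 2018).** *Let $\epsilon<\ell^2/\rho$ and*

$$n^\star=\min\{\rho M_0^2d^3/\epsilon^3,\ M_1^2d^2/\epsilon^2\}.$$

*Problem 1 can be solved with high probability using polynomially many queries whenever $n\ge\tilde O(n^\star)$. With unlimited queries, $n\ge\tilde O(\rho M_0^2d/\epsilon^3)$ suffices.*

Here $B$, $\ell$ and $M_2$ affect the sample size only through logarithms. Taking $Q=\mathrm{poly}(d)$ in Theorem 3 gives a match.

**Corollary 5.** *Suppose that all parameters and their inverses are polynomially bounded in $d$, that (1) holds, and that $d^2\le n^\star\le M_2^2d/(\rho\epsilon)$. Then the least sample size beyond which Problem 1 is solvable with polynomially many queries is $\tilde\Theta(n^\star)$.*

The condition on $M_2$ says that individual losses may be much less smooth than $F$, which is the motivating case of Jin et al.

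### 3.3 Extension: Shallow landscapes

A restriction such as (1) cannot be removed.

**Proposition 6.** *Let $\epsilon\le\min\{\ell^2/\rho,(B^2\rho)^{1/3}\}$. Problem 1 can be solved with probability at least $1/3$, using polynomially many value queries, whenever*

$$n\ge\tilde O\left(\frac{\rho M_0^2d^2}{\epsilon^3}\cdot\frac{\ell B}{\epsilon^2}\right).$$

Thus $d^3$ can be improved when $\ell B/\epsilon^2\le d^{1-\Omega(1)}$. We do not determine the sample complexity between this regime and (1).

## 4 Overview of Analysis

In this section $\epsilon=\rho=M_0=1$, and we ignore logarithms.

### 4.1 Cancelling a saddle with sampling error

Consider a saddle $\frac12\|y\|^2-\langle v,y\rangle^2$ with a hidden unit vector $v$. An algorithm that does not know $v$ only sees points with $\langle v,y\rangle^2\lesssim1/d$. On these points we add $\langle v,y\rangle^2q(z)/b$ to the loss, where $|q|\le1$ and $\mathbb Eq=0$. The added term is bounded if $b\gtrsim1/d$, and it erases the negative curvature from $f$ if $\hat q\approx b$.

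Among $2^{\Theta(d)}$ statistics we can find one with $\hat q\approx\sqrt{d/n}$. This is at least $1/d$ precisely when $n\le d^3$. Appendix A gives a decision tree of depth $\Theta(d)$ that finds a suitable pair $(q,b)$ by approximately comparing empirical means with thresholds.

### 4.2 Making the algorithm run the decision tree

Each comparison becomes a long sequence of forks. A fork has two exits in hidden directions $k_+$ and $k_-$. The slope of $f$ at the fork points along $\hat\vartheta k_++(1-\hat\vartheta)k_-$, where $\hat\vartheta=\theta+\xi\delta$. Here $\theta$ is uniform on $[0,1]$, $\xi$ is a secret sign, and $\delta$ is a small multiple of $\hat q-b$.

At most forks, $\hat\vartheta$ says nothing about $\xi$, so the chosen exit $a$ is uncorrelated with $\xi$. When $\hat\vartheta$ is within $|\delta|$ of $0$ or $1$, only one exit can be found, and that exit satisfies $a\xi=\operatorname{sgn}\delta$. Hence the sum of $a\xi$ over the forks has the sign of $\delta$, whatever the algorithm does. Appendix B builds a graph that keeps track of this sum without revealing it.

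### 4.3 From the graph to a landscape

The graph has $e^{O(d)}$ nodes, which we place at random points of the unit sphere. Each node carries a well that is deeper than the wells of its predecessors. A smooth minimum of these wells has second-order stationary points only beyond the final saddles (Appendix C). Appendix D shows that queries to this landscape reveal no more than a walk on the graph.

## 5 Applications

**Bounded and Lipschitz losses.** Let $B=\ell=\rho=M_0=1$ and $\epsilon=d^{-a}$ for a fixed $a\ge40$. If $M_1$ and $M_2$ are large enough polynomials, Corollary 5 gives $\tilde\Theta(d^3/\epsilon^3)$. Unlimited queries then save a factor $\tilde\Omega(d^2)$ in samples. If instead $M_1=1$, the answer is $\tilde\Theta(d^2/\epsilon^2)$. Both smoothing algorithms of Jin et al. are therefore sample-optimal, up to logarithms, among full-batch methods with polynomially many queries.

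**Noise injection.** Noisy gradient descent, full-batch Langevin dynamics, objective perturbation and random restarts all fall under Definition 2. In the regime of Corollary 5, none of them improves on uniform convergence by more than logarithmic factors within polynomially many queries.

## A A Decision Tree That Overfits

Throughout Appendices A–D, $c_0\le10^{-6}$ is an absolute constant small enough for Lemmas 9 and 10. The constant $c$ of Theorem 3 is chosen last, and $d$ is sufficiently large. Set

$$m=\lfloor c_0^2d/20\rfloor,\qquad h=m+\lceil\log_2d\rceil,\qquad \sigma=\sqrt{m/n},\qquad \Delta=\frac1{20\sqrt n}.$$

Since $n\ge d$, we have $\sigma\le1/50$. The data distribution is uniform on $\{\pm1\}^m$.

The vertices of the tree are the words $\omega\in\{\pm1\}^{\le h}$. Each has a statistic $q_\omega$ and a threshold $b_\omega$.

- If $|\omega|=j<m$, let $q_\omega(z)=z_{j+1}$ (the coordinate $j+1$ of $z$) and $b_\omega=0$.
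- If $|\omega|\ge m$, let $w$ be the first $m$ letters of $\omega$, and let $q_\omega(z)$ be $\langle w,z\rangle/(10\sqrt m)$ clipped to $[-1,1]$. Let $b_\omega$ be the midpoint of an interval $I_\omega$. Here $I_w=[\sigma/40,2\sigma]$, and $I_{\omega+},I_{\omega-}$ are the upper and lower halves of $I_\omega$.

In all cases $|q_\omega|\le1$ and $\mathbb Eq_\omega=0$. Call the edge from $\omega$ to $\omega a$ **wrong** if $a(\hat q_\omega-b_\omega)\le-\Delta$.

**Lemma 7.** *With probability $1-e^{-\Omega(d)}$, the sample has both of the following properties, in which case we call it good.*

1. *$|\hat q_\omega-b_\omega|\le4\sigma$ for every vertex $\omega$.*
2. *$|\hat q_\omega/b_\omega-1|\le3/\sqrt m$ for every leaf $\omega$ reached without a wrong edge.*

*Proof.* There are at most $m+2^m$ distinct statistics. By Hoeffding's inequality, each has $|\hat q|>2\sigma$ with probability at most $2e^{-2m}$. So we may assume $|\hat q_\omega|\le2\sigma$ for all $\omega$, which gives property 1.

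Let $\bar z$ be the sample mean and $X_j=\sqrt n|\bar z_j|$. These variables are independent, with $\mathbb EX_j^2=1$ and $\mathbb EX_j^4\le3$. Hölder's inequality gives $\mathbb EX_j\ge1/\sqrt3$, so $\mathbb Ee^{-\mu X_j}\le\exp(-\mu/\sqrt3+\mu^2/2)$ for $\mu\ge0$. By a Chernoff bound, with probability $1-e^{-\Omega(m)}$,

$$\|\bar z\|_1\ge m/(2\sqrt n).$$

Next let $A_w(z)=\langle w,z\rangle/\sqrt m$ and $T_w=A_w-10q_w$. The variable $T_w$ is symmetric, satisfies $|T_w|\le|A_w|$, and vanishes unless $|A_w|>10$. Therefore

$$\mathbb E\cosh T_w-1\le e^{-10}\,\mathbb Ee^{2|A_w|}\le2e^{-8}<10^{-3},$$

and $\mathbb Ee^{\mu T_w}\le1+10^{-3}\mu^2$ for $0\le\mu\le1$. Taking $\mu=50\sigma$ gives $\Pr(\hat T_w\ge\sigma/10)\le e^{-2.5m}$. So we may assume $\hat T_w<\sigma/10$ for all $w$.

If $w$ is reached without a wrong edge, then $w_j\bar z_j\ge|\bar z_j|-2\Delta$ for every $j$. Hence $\hat A_w\ge0.4\sigma$ and $\hat q_w\ge0.03\sigma$, so $\hat q_w\in I_w$. Along further edges that are not wrong, $\hat q_w$ stays within $\Delta$ of the current interval. At a leaf this gives $|\hat q_\omega-b_\omega|\le\Delta+\sigma/d$. Dividing by $b_\omega\ge\sigma/40$ yields a relative error of at most $2/\sqrt m+40/d\le3/\sqrt m$. ∎

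## B A Maze That Runs the Tree

Set $K=800d^4$, $N=hK=O(d^5)$ and $\lambda=\sqrt n/d^{3/2}$. For each internal vertex $\omega$ and each $0\le t<K$, draw independently a uniform $\theta_{\omega,t}\in[0,1]$ and a uniform sign $\xi_{\omega,t}$. Define

$$\vartheta_{\omega,t}(z)=\theta_{\omega,t}+\xi_{\omega,t}\lambda\,(q_\omega(z)-b_\omega).$$

Then $\hat\vartheta_{\omega,t}=\theta_{\omega,t}+\xi_{\omega,t}\delta_\omega$, where $\delta_\omega=\lambda(\hat q_\omega-b_\omega)$. Since $4\sigma\lambda\le1/d$, the mean $\mathbb E_z\vartheta_{\omega,t}$ is always within $1/d$ of $[0,1]$, and $|\delta_\omega|\le1/d$ for a good sample.

At $(\omega,t)$, call the letter $+$ **closed** if $\hat\vartheta_{\omega,t}<|\delta_\omega|$. Call the letter $-$ closed if $\hat\vartheta_{\omega,t}>1-|\delta_\omega|$. For a good sample, at most one letter is closed.

**The maze.** A **node** is a tuple $u=(\omega,t,s,\iota)$ consisting of a vertex, a time $0\le t<K$, an integer score $|s|\le t$, and a tag $\iota\in\{\pm1\}\times[2^m]$. If $\omega$ is a leaf, we require $t=0$ and call $u$ **terminal**. The depth of $u$ is $|u|=|\omega|K+t\le N$. There are at most $4^m\mathrm{poly}(d)\le e^{2m}$ nodes.

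A nonterminal node has two successors $ua$, for $a=\pm1$. With $s'=s+a\xi_{\omega,t}$ and $\operatorname{sgn}0=1$, they are

$$ua=\begin{cases}(\omega,\ t+1,\ s',\ \iota')&\text{if }t+1<K,\\ (\omega\operatorname{sgn}(s'),\ 0,\ 0,\ \iota')&\text{if }t+1=K.\end{cases}$$

Here $\omega\operatorname{sgn}(s')$ is a child of $\omega$. The new tag is $\iota'=(a,j)$, with $j\in[2^m]$ drawn uniformly and independently for each pair $(u,a)$. In particular, the two successors are distinct. Fix a start node $u_0$ of depth $0$. A **route** is a word $p\in\{\pm1\}^{\le N}$, followed from $u_0$.

**Walkers.** A walker is a randomized procedure that is given the sample and all the numbers $\hat\vartheta_{\omega,t}$. Initially only the empty route is **touched** and **known**. The walker is told the vertex $\omega$ at the end of each known route, but not the score or the tag. In one move it **expands** a known route $p$. If $|p|<N$, both routes $pa$ become touched, and those whose last letter is not closed become known.

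**Lemma 8.** *Fix a good sample. If a walker makes at most $g\ge1$ moves, then with probability $1-O(g^2)e^{-\Omega(d)}$, no known route uses a wrong edge of the tree, and distinct touched routes end at distinct nodes.*

*Proof.* Let $\delta_0=\lambda\Delta$, so that $K\delta_0^2=2d$. Call $\omega$ decisive if $|\delta_\omega|\ge\delta_0$. Wrong edges leave only decisive vertices. Fix a decisive $\omega$ and drop it from the notation.

If $+$ is closed at time $t$, then $\xi_t\delta<0$. If $-$ is closed, then $\xi_t\delta>0$. In both cases we call $t$ forced, and the remaining letter $a$ satisfies $a\xi_t=\operatorname{sgn}\delta$.

Times are forced independently with probability $2|\delta|\ge2\delta_0$. By Hoeffding's inequality and a union bound, with probability at least $1-2^he^{-4d}$, every decisive vertex has at least $K\delta_0$ forced times.

On $[|\delta|,1-|\delta|]$, the density of $\hat\vartheta_t$ equals $1$ under both values of $\xi_t$. So, conditionally on all the $\hat\vartheta$, the signs at unforced times are independent and uniform.

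Condition also on the walker's randomness and on all signs at vertices that are not decisive. Consider a fictitious run in which every route leaves every decisive vertex $\omega$ by the edge $\operatorname{sgn}\delta_\omega$. This run is determined by the conditioning.

Take a known route of this run whose last $K$ letters $a_0,\dots,a_{K-1}$ complete a decisive vertex. Then $\operatorname{sgn}(\delta)\sum_ta_t\xi_t$ is the number of forced times plus a sum of at most $K$ independent uniform signs. It is nonpositive with probability at most $e^{-K\delta_0^2/2}=e^{-d}$. There are at most $2g$ such routes. If all these quantities are positive, the true run equals the fictitious run by induction, and it uses no wrong edge.

Finally, the walker's behavior does not depend on the tags. Condition on everything else and list the at most $2g+1$ touched routes in order. As long as their endpoints are distinct, each new route uses a new pair $(u,a)$ and receives a fresh tag. So a repetition has probability at most $(2g+1)^22^{-m}$. ∎

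## C Constructing Hard Losses

Fix two smooth functions from $\mathbb R$ to $[0,1]$. The step $S$ is $0$ on $(-\infty,1/20]$ and $1$ on $[1/10,\infty)$, with $S'>0$ in between. The cutoff $\chi$ is even, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. For $y\in\mathbb R^d$, write $\varphi(y)=\sqrt{1+\|y\|^2}$ and $\bar y=y/\varphi(y)$.

### C.1 Forks and saddles

**Lemma 9 (Forks have no stationary point).** *There is an absolute constant $R\ge1$ such that the following holds for all small enough $c_0$. Let $k_+,k_-$ be unit vectors with $|\langle k_+,k_-\rangle|\le c_0$, and let $Y$ be within $c_0$ of the segment joining them. Then*

$$\Psi(y)=\tfrac12\|y\|^2-\varphi(y)^2\sum_{a=\pm}S(\langle k_a,\bar y\rangle)-\chi(\|y\|/R)\langle Y,\bar y\rangle$$

*satisfies $\|\nabla\Psi(y)\|\ge c_0\varphi(y)$ for all $y$.*

*Proof.* First omit the factor $\chi$. Put $e=\bar y$, and let $S_a,S_a'$ denote values at $\langle k_a,e\rangle$. The Jacobian of $\bar y$ is $(I-ee^\top)/\varphi$, and $\varphi^{-2}=1-\|e\|^2$. Hence $\nabla\Psi/\varphi$ equals

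$$\Gamma=\alpha e-(I-ee^\top)p,\qquad \alpha=1-2\sum_aS_a,\qquad p=\sum_aS_a'k_a+(1-\|e\|^2)Y.$$

This expression is continuous on the closed ball $\|e\|\le1$. We claim that it does not vanish when $k_\pm$ are orthonormal and $Y$ lies on the segment. In that case $p$ is a nonnegative combination of $k_\pm$. If $\Gamma=0$, then $p=\mu e$ with $\mu=\alpha+\langle p,e\rangle$, so $\alpha=\mu(1-\|e\|^2)$. Each of the following cases is contradictory.

- If $\mu=0$, then $\alpha=0$ and $p=0$. The latter forces $S'_\pm=0$, so $S_\pm\in\{0,1\}$ and $\alpha$ is odd.
- If $\mu<0$, then $\alpha\le0$. But $\langle k_\pm,e\rangle\le0$, so $\alpha=1$.
- If $\mu>0$, then $0\le\alpha\le1$. So $S_\pm\le1/2$, and $e$ is a combination of $k_\pm$ with coefficients in $[0,1/10]$. Thus $\|e\|<1/7$ and $\|p\|\le\|e\|/(1-\|e\|^2)<1/6$. But $\|p\|\ge(1-\|e\|^2)\|Y\|>1/2$.

Only the four vectors $e,k_+,k_-,Y$ are involved, so we may work in $\mathbb R^4$. By compactness, there is an absolute $\gamma>0$ such that $\|\Gamma\|\ge\gamma$ whenever $|\langle k_+,k_-\rangle|\le\gamma$ and $Y$ is within $\gamma$ of the segment. Restoring $\chi$ changes the gradient by $O(1/R)$. Choose $R$ so that this is at most $\gamma/2$, and take $c_0\le\gamma/2$. ∎

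**Lemma 10 (Leaving the saddle requires $v$).** *Let $c_0$ be small enough, $\|v\|=1$, $\|W\|\le c_0$, and*

$$\Psi(y)=\tfrac12\|y\|^2-\chi(\|y\|)\big(y^\top Wy+\langle v,y\rangle^2\big).$$

*If $\|\nabla\Psi(y)\|\le1/4$ and $\nabla^2\Psi(y)\succeq-\frac12I$, then $\|y\|\le2$ and $|\langle v,y\rangle|\ge c_0$.*

*Proof.* For $\|y\|>2$ the gradient is $y$, which is too large. If $\|y\|\le2$ and $|\langle v,y\rangle|<c_0$, then $\|\nabla\Psi(y)-y\|=O(c_0)\le1/4$. So $\|y\|\le1/2$, and there $v^\top\nabla^2\Psi\,v\le-1+2c_0<-1/2$. ∎

### C.2 The unscaled instance

Give each node $u$ an independent **label** $(k_u,v_u,\zeta_u,W_u)$ with independent components. The vectors $k_u,v_u$ are uniform on the unit sphere. The entries of $\zeta_u\in\mathbb R^d$ and $W_u\in\mathbb R^{d\times d}$ are i.i.d. $\mathcal N(0,c_0^2/(36d))$. We will use the standard bound

$$\Pr(|\langle v,y\rangle|\ge s)\le2e^{-ds^2/2}\quad\text{for uniform }v\text{ and fixed }\|y\|\le1.\tag{3}$$

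Call the labels **regular** if $|\langle k_u,k_{u'}\rangle|\le c_0$ for all $u\ne u'$, and $\|\zeta_u\|,\|W_u\|\le c_0/2$ for all $u$. By (3) and Gaussian concentration, regularity fails with probability at most $2e^{4m-c_0^2d/2}+2e^{2m-d/2}=e^{-\Omega(d)}$.

Let $\tau=8\sqrt{(\log Q)/d}$, which is at most $c_0$ when $c$ is small. For a nonterminal $u=(\omega,t,s,\iota)$, define

$$D_u(y)=\tfrac12\|y\|^2-\varphi(y)^2\sum_{a=\pm}S(\langle k_{ua},\bar y\rangle),\qquad G_u(y;z)=-\chi(\|y\|/R)\,\langle Y_u(z),\bar y\rangle,$$

$$Y_u(z)=\vartheta_{\omega,t}(z)\,k_{u+}+(1-\vartheta_{\omega,t}(z))\,k_{u-}+\zeta_u.$$

For a terminal $u$ with leaf $\omega$, define $D_u(y)=\frac12\|y\|^2$ and

$$G_u(y;z)=-\chi(\|y\|)\left[y^\top W_uy+\langle v_u,y\rangle^2\left(1-\frac{q_\omega(z)}{b_\omega}\,\chi\Big(\frac{\langle v_u,y\rangle}{\tau}\Big)\right)\right].$$

Let $r=N^{-5}$, $\Lambda=200^4\cdot50(N+2)$ and $y_u=(x-k_u)/r$. The well of $u$ and the periodic background are

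$$V_u(x)=-50(|u|+1)+r^2D_u(y_u)+\Lambda\Big[\big(\tfrac1{100}-\langle k_u,x\rangle\big)_+^4+(\|x\|-2)_+^4\Big],$$

$$V_\circ(x)=100\sum_{i=1}^d\Big(1-\cos\frac{(x-k_{u_0})_i}{10}\Big).$$

We call the last term of $V_u$ its **wall**. The wall is convex and vanishes when $\|x-k_u\|\le1/2$. On the ball $\|x\|\le3$ we have

$$0\le V_\circ\le8,\qquad -34\le r^2D_u(y_u)\le8.\tag{4}$$

Say that $x$ **meets** $u$ if $\|x\|\le5/2$ and $\langle k_u,x\rangle\ge1/200$. If $\|x\|\le3$ and $x$ does not meet $u$, the wall is at least $50(N+2)$, so $V_u(x)\ge V_\circ(x)+8$.

Let $\eta=c_1/N$, where $c_1\le1$ is a small absolute constant chosen below. For $\|x\|\le3$, define a smooth minimum $U(x)$ as the unique solution of

$$\sum_\alpha\pi_\alpha^4=1,\qquad \pi_\alpha=\Big(1+\frac{U-V_\alpha}{\eta}\Big)_+,\tag{5}$$

where $\alpha$ ranges over $\circ$ and all nodes. By the implicit function theorem, $U$ is $C^3$. Also $U\le\min_\alpha V_\alpha$, and $\pi_\alpha=0$ whenever $V_\alpha$ exceeds this minimum by $\eta$ or more. If only one $\pi_\alpha$ is nonzero, then $U=V_\alpha$.

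For $\|x\|\le3$, the loss is

$$L(x;z)=U(x)+r^2\sum_uG_u(y_u;z).\tag{6}$$

It has the following **locality** property, whether or not the labels are regular: if $x$ does not meet $u$, then deleting $V_u$ and $G_u$ does not change $L$ near $x$. In particular, $L=V_\circ$ for $5/2<\|x\|\le3$. Set $L=V_\circ$ on the rest of the cube $[-10\pi,10\pi]^d$ and extend it periodically. From now on, all points are reduced to this cube.

**Lemma 11 (Properties of the instance).** *For regular labels, the loss $L$ and its population risk $F$ satisfy:*

1. *$\|F\|_\infty=O(N)$, $\|\nabla^2F\|_\infty=O(N^3)$ and $\|\nabla^3F\|_\infty=O(1/r)$.*
2. *$\|\nabla^j(L(\cdot;z)-F)\|_\infty=O\big(\sqrt{n/d}\,(\tau r)^{2-j}\big)$ for $j=0,1,2$ and all $z$.*
3. *If $\|\nabla F(x)\|\le c_0r/2$ and $\nabla^2F(x)\succeq-\frac12I$, then some terminal $u$ has $\|y_u\|\le2$ and $|\langle v_u,y_u\rangle|\ge\tau$.*

*Proof.* If $x$ meets $j$ nodes, summing their vectors $k_u$ gives $j/200\le\frac52\sqrt{j+c_0j^2}$. Hence

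$$\text{every point meets at most }10^6\text{ nodes.}\tag{7}$$

The terms $G_u(y_u;z)$ are supported in the disjoint balls $\|x-k_u\|\le2Rr<10^{-3}$.

**Property 1.** The function $\varphi^2S(\langle k,\bar y\rangle)$ has $j$-th derivative $O(\varphi^{2-j})$ for $j\le3$. So on $\|x\|\le3$, each $V_\alpha$ has value, gradient and Hessian $O(N)$, and third derivative $O(1/r)$.

Differentiate (5) along a unit direction. Summing over the $O(1)$ indices with $\pi_\alpha>0$,

$$\sum\pi^3\pi'=0,\qquad\sum(\pi^3\pi''+3\pi^2\pi'^2)=0,\qquad\sum(\pi^3\pi'''+9\pi^2\pi'\pi''+6\pi\pi'^3)=0.\tag{8}$$

Here $\pi_\alpha^{(j)}=(U^{(j)}-V_\alpha^{(j)})/\eta$, $\pi_\alpha\le1$ and $\sum\pi^3\ge1$. The first identity gives $U'=O(N)$ and $\pi'=O(N^2)$. The second gives $U''=O(N^3)$ and $\pi''=O(N^4)$. The third gives $U'''=O(1/r+N^5)=O(1/r)$.

The functions $\mathbb E_zG_u$ and their first three derivatives are $O(1)$. The background is $O(d)$, with second and third derivatives $O(1)$. This proves property 1.

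**Property 2.** For nonterminal $u$, the function $G_u-\mathbb E_zG_u$ and its first two derivatives are $O(\lambda)=O(\sqrt{n/d}\,\tau^2)$. For terminal $u$, it equals

$$\frac{q_\omega(z)}{b_\omega}\,\chi(\|y\|)\,\langle v_u,y\rangle^2\chi(\langle v_u,y\rangle/\tau).$$

Its $j$-th derivative is $O(\tau^{2-j}/b_\omega)$, and $1/b_\omega\le40/\sigma=O(\sqrt{n/d})$. Changing variables from $y_u$ to $x$ in (6) contributes the factor $r^{2-j}$.

**Property 3.** Lemma 9 applies to $D_u+\mathbb E_zG_u$ for every nonterminal $u$, because $\mathbb E_zY_u$ is within $2/d+c_0/2$ of the segment. Let $x$ satisfy the hypothesis. There are three cases.

*Case 1: $\|x\|>5/2$.* Here $F=V_\circ$ near $x$. All the cosines are at least $-1/2$ and all the sines are small, so all the cosines are positive. Then $x-k_{u_0}$ is within $2\|\nabla F(x)\|$ of a point of $20\pi\mathbb Z^d$. Since $x$ is in the cube, that point is $0$. This contradicts $\|x\|>5/2$.

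*Case 2: $\|x-k_u\|\le10^{-3}$ for some $u$.* Then $x$ meets only $u$, the wall vanishes, and $V_u\le-42$. Near $x$, the function $F$ is therefore a constant plus $r^2(D_u+\mathbb E_zG_u)(y_u)$. By Lemma 9, $u$ is terminal. Lemma 10 gives the conclusion.

*Case 3: all other $x$.* Here $F=U$ near $x$. Let $\alpha$ minimize $V_\alpha(x)$. Its weight is the largest, so $\pi_\alpha=\Omega(1)$ by (7). In every unit direction $U''\ge-1/2$, so the second identity in (8) gives

$$\frac{3\pi_\alpha^2}{\eta}(U'-V_\alpha')^2\le\sum_\beta\pi_\beta^3\,(V_\beta''-U'')\le CN,$$

with $C$ independent of $c_1$. Thus $\|\nabla V_\alpha(x)\|\le c_0r/2+O(\sqrt{c_1})$. We choose $c_1$ so that this is less than $10^{-3}c_0$. Each possibility for $\alpha$ now leads to a contradiction.

- If $\alpha=\circ$, then $\|x-k_{u_0}\|>1/2$, since otherwise $V_{u_0}<0$. So $\|\nabla V_\circ\|\ge\|x-k_{u_0}\|/2>1/4$.
- If $\alpha=u$ and $\|x-k_u\|\le1/2$, then the wall vanishes and $\|y_u\|>2R$. So $\|\nabla V_u\|=r\|\nabla D_u(y_u)\|\ge c_0\|x-k_u\|\ge10^{-3}c_0$. This uses Lemma 9, or $\nabla D_u(y)=y$ if $u$ is terminal.
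- Suppose $\alpha=u$, $\|x-k_u\|>1/2$, and $\langle k_{ua},\bar y_u\rangle>1/20$ for a successor $ua$. Then $\langle k_{ua},x\rangle\ge1/40-c_0>1/100$, so the wall of $ua$ is at most that of $u$. By (4), $V_{ua}\le V_u-50+42$, contradicting minimality.
- Otherwise $\alpha=u$, $\|x-k_u\|>1/2$, and $\nabla V_u(x)$ is $x-k_u$ plus the gradient of the wall. The wall is convex and minimized at $k_u$, so $\langle\nabla V_u,x-k_u\rangle\ge\|x-k_u\|^2$. Hence $\|\nabla V_u\|>1/2$. ∎

## D Proof of Theorem 3

### D.1 Weak signals stay hidden

The Gaussian terms $\zeta_u$ and $W_u$ conceal whatever is left by an inexact cancellation.

**Lemma 12.** *Let $v,\zeta,W$ be distributed as in a label, and let $|\kappa|\le3/\sqrt m$. Let $Z=\zeta+\kappa v$ or $Z=W+\kappa vv^\top$. If $y_1,\dots,y_{2Q}$ are functions of $Z$ with norm at most $1$, then*

$$\Pr\big(\max_i|\langle v,y_i\rangle|\ge s\big)\le C\sqrt Q\,e^{-ds^2/4}.$$

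*Proof.* When $\kappa=0$, the vector $v$ is independent of $Z$, and (3) bounds the probability by $4Qe^{-ds^2/2}$. The likelihood ratio of $(v,Z)$ with respect to this case has second moment $\exp(36d\kappa^2/c_0^2)=O(1)$. Apply the Cauchy–Schwarz inequality. ∎

### D.2 Simulating an algorithm by a walker

**Lemma 13.** *Draw the sample, maze and labels as above, and run a full-batch algorithm with $Q$ queries on the loss (6). With probability at least $1-1/(2Q)$, no query has $\|y_u\|\le2$ and $|\langle v_u,y_u\rangle|\ge\tau$ for a terminal node $u$.*

*Proof.* Fix a good sample and the algorithm's random seed.

**The simulation.** A walker draws its own independent label $(k_p,v_p,\zeta_p,W_p)$ for every *route* $p$. It uses these labels to define $y_p$, $V_p$, $G_p$ and the relation "meets". It answers a query $x$ as follows.

Let $\mathcal M$ be the set of currently known routes that $x$ meets. If $|\mathcal M|>10^6$, abort. Otherwise expand the routes in $\mathcal M$ that have not yet been expanded. Answer using the empirical version of (5)–(6), formed from $V_\circ$ and the routes in $\mathcal M$, with two changes:

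- if a letter $a$ is closed at the end of $p$, omit the term $S(\langle k_{pa},\bar y\rangle)$ from $D_p$;
- if $p$ is terminal, replace $\chi(\langle v_p,y\rangle/\tau)$ by $1$.

The walker has all the information needed for this, and it makes at most $10^6Q$ moves.

**Coupling with the true instance.** Give each node the label of the first touched route that ends there. Give fresh labels to all remaining nodes. A route's label is never read before the route is touched. Hence, conditionally on the maze, each newly assigned label is independent of the past. The node labels are therefore i.i.d. and independent of the maze, as required.

We bound the probabilities of four events in the simulated run.

*(a) A known route uses a wrong edge, two touched routes end at the same node, or the node labels are not regular.* By Lemma 8, this has probability $O(Q^2)e^{-\Omega(d)}$. Outside this event, (7) shows that the walker does not abort.

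*(b) A query meets a node that had no label before that query.* The eventual label of such a node is independent of the query. By (3), this has probability at most $2Qe^{2m}e^{-d/(2\cdot500^2)}=Qe^{-\Omega(d)}$.

*(c) For some expanded route $p$ with a closed letter $a$, a query meets $pa$ or has $\langle k_{pa},\bar y_p\rangle\ge1/20$.*

Fix the maze and $p$, and condition on all route labels except the components $\zeta_p$ and $k_{pa}$. This determines whether $p$ is ever expanded. The route $pa$ never becomes known and its term in $D_p$ is omitted. So the run depends on these two components only through $\hat Y_p$, that is, through $Z=\zeta_p+\kappa k_{pa}$. Here $\kappa=\hat\vartheta$ if $a=+$, and $\kappa=1-\hat\vartheta$ if $a=-$. Since $a$ is closed, $|\kappa|\le|\delta_\omega|\le1/d$.

Apply Lemma 12 with $s=1/500$ to the vectors $\bar y_p$, and to $2x/5$ for queries with $\|x\|\le5/2$. Then sum over $p$, using $\sum_p\Pr(p\text{ is expanded})\le10^6Q$. The event has probability $O(Q^{3/2})e^{-\Omega(d)}$.

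*(d) For some expanded terminal route $p$ without a wrong edge, a query has $\|y_p\|\le2$ and $|\langle v_p,y_p\rangle|\ge\tau$.*

Condition on everything except $v_p$ and $W_p$. Again this determines whether $p$ is expanded. The simulated empirical term is $-\chi(\|y\|)\,y^\top Zy$, where

$$Z=W_p+(1-\hat q_\omega/b_\omega)\,v_pv_p^\top,$$

and the run depends on $(v_p,W_p)$ only through $Z$. By Lemma 7, we may apply Lemma 12 with $s=\tau/2$ to those vectors $y_p/2$ of norm at most $1$. Summing over $p$ as before, the event has probability $O(Q^{3/2}e^{-d\tau^2/16})=O(Q^{-5/2})$.

**Conclusion.** Suppose that none of (a)–(d) occurs. By (a), (b) and (c), the nodes met by each query are exactly the endpoints of the routes in its set $\mathcal M$. These nodes and their successors carry the labels of the corresponding routes. By (c) and (d), the two changes made by the walker have no effect near the query.

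By locality, every simulated answer equals the true answer, so the two runs coincide. A query with $\|y_u\|\le2$ meets $u$, so (d) excludes the event in the statement.

Including the probability of a bad sample, the total failure probability is $O(Q^{-5/2})+O(Q^2)e^{-\Omega(d)}$. This is at most $1/(2Q)$ for $d\le Q\le e^{cd}$, when $c$ is small and $d$ is large. ∎

### D.3 Scaling the hard instance

Condition on regular labels. This event is independent of the sample and has probability at least $1/2$, so the failure probability in Lemma 13 becomes at most $1/Q$.

Let $C_*$ be an absolute constant with $\|\nabla^3F\|_\infty\le C_*/r$. Put $\beta=A\sqrt{\epsilon/\rho}$ for a large absolute constant $A$, and define

$$\tilde L(x;z)=\frac{\rho\beta^3}{C_*r^2}\,L\Big(\frac{rx}{\beta};z\Big).$$

Its population risk $\tilde F$ has a $\rho$-Lipschitz Hessian. By Lemma 11 and (1),

$$\|\tilde F\|_\infty=O(d^{55})\sqrt{\epsilon^3/\rho}\le B,\qquad\|\nabla^2\tilde F\|_\infty=O(d^{15})\sqrt{\rho\epsilon}\le\ell.$$

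For $j=0,1,2$, the quantities $\|\nabla^j(\tilde L-\tilde F)\|_\infty$ are at most an absolute constant times

$$\sqrt{\frac nd}\,\frac{\log Q}{d}\sqrt{\frac{\epsilon^3}{\rho}},\qquad\sqrt{\frac nd}\sqrt{\frac{\log Q}{d}}\,\epsilon,\qquad\sqrt{\frac nd}\sqrt{\rho\epsilon},$$

respectively. By (2), they are at most $M_0,M_1,M_2$ when $c$ is small. So Assumption A holds.

Finally, if $x$ is an $\epsilon$-SOSP of $\tilde F$, then at $rx/\beta$ we have $\|\nabla F\|\le C_*r/A^2$ and $\nabla^2F\succeq-(C_*/A)I$. For $A$ large, property 3 of Lemma 11 applies at this point. By Lemma 13, an algorithm queries such a point with probability at most $1/Q$. ∎

## E Proofs of the Upper Bounds

*Proof of Theorem 4.* We use three results of Jin et al. (2018). Each finds an $\epsilon$-SOSP of a function $F$ satisfying the first part of Assumption A, with high probability. Below, $c'$ is a small absolute constant.

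- Their Theorem 7 uses polynomially many value queries if $\|f-F\|_\infty\le c'\sqrt{\epsilon^3/\rho}/d$.
- The theorem in their Appendix E uses polynomially many gradient queries if $f$ has a polynomial Lipschitz constant and $\|\nabla f-\nabla F\|_\infty\le c'\epsilon/\sqrt d$. In our setting $\|\nabla f\|_\infty\le2\sqrt{B\ell}+M_1$.
- Their Theorem 9 uses exponentially many queries if $\|f-F\|_\infty\le c'\sqrt{\epsilon^3/\rho}$ and $\ell>\sqrt{\rho\epsilon}$.

With high probability, all three algorithms query only a ball of some polynomial radius $R'$. The first two take polynomially many steps of polynomial length, and the third searches a fixed ball.

Apply Hoeffding's inequality on a net of the ball of radius $2R'$, together with a net of unit directions for the gradient. With high probability, throughout this ball,

$$|f-F|\le\tilde O(M_0\sqrt{d/n}),\qquad\|\nabla f-\nabla F\|\le\tilde O(M_1\sqrt{d/n}).$$

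The function $F+\chi(\|x\|/R')(f-F)$ agrees with $f$ on the ball of radius $R'$. It obeys both bounds on all of $\mathbb R^d$, provided $R'\ge M_0/M_1$. Apply the three results to this function. ∎

*Proof of Proposition 6.* Let $F_s$ and $f_s$ be the convolutions of $F$ and $f$ with $\mathcal N(0,s^2I)$, where $s=\frac12\sqrt{\epsilon/(\rho d)}$. Then $F_s$ satisfies the first part of Assumption A, and

$$\|\nabla F_s-\nabla F\|_\infty\le\rho ds^2/2,\qquad\|\nabla^2F_s-\nabla^2F\|_\infty\le\rho s\sqrt d.$$

Hence every $(\epsilon/4)$-SOSP of $F_s$ is an $\epsilon$-SOSP of $F$.

Consider gradient descent on $F_s$ with independent $\mathcal N(0,\gamma^2I/d)$ noise added to each gradient. Jin et al. (2021, Section 4.1) show that, for a suitable step size, $\gamma=\tilde\Theta(\epsilon)$ and $T=\tilde O(\ell B/\epsilon^2)$ steps, at least half of the iterates are $(\epsilon/4)$-SOSPs with probability at least $0.9$. Call this the ideal run. It is independent of the sample.

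The actual algorithm replaces $\nabla F_s(x)$ by a Monte Carlo estimate $g(x)$ of

$$\nabla f_s(x)=\mathbb E_{u\sim\mathcal N(0,s^2I)}[u\,f(x+u)]/s^2,$$

and outputs a uniformly random iterate. At a fixed $x$, the difference $\nabla f_s-\nabla F_s$ is an average of $n$ independent centered vectors of norm at most $M_0/s$. So polynomially many queries ensure

$$\mathbb E\|g(x)-\nabla F_s(x)\|^2\le2M_0^2/(s^2n).$$

Include the sample and the Monte Carlo randomness in the laws of both runs. The chain rule for relative entropy takes expectations under the ideal run, and gives

$$\mathrm{KL}(\text{ideal}\,\|\,\text{actual})\le T\cdot\frac d{2\gamma^2}\cdot\frac{2M_0^2}{s^2n}=\tilde O\Big(\frac{\rho M_0^2d^2}{\epsilon^3n}\cdot\frac{\ell B}{\epsilon^2}\Big).$$

For the stated $n$, Pinsker's inequality bounds the total variation distance by $0.1$. The algorithm therefore succeeds with probability at least $0.45-0.1>1/3$. ∎
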